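# Quantum Ensembles Can Mix Exponentially More Slowly than Classical Ensembles of the Same Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain acts on a quantum ensemble by averaging the states attached to its vertices. The Holevo mixing time is the time after which the Holevo quantity has fallen below a given threshold. We ask whether, on one and the same chain, a non-commuting ensemble can mix much more slowly than every commuting ensemble of the same dimension $d$.

It can, by an exponential margin. For every large $d$ we construct a finite reversible chain with spectral gap at least one on which, at any fixed threshold, the slowest quantum ensemble needs time $(\frac14+o(1))\log d$, while every classical ensemble needs at most $3\log\log d+O(1)$. No reversible chain with such a gap has an asymptotically slower $d$-dimensional ensemble.

We also prove a converse for all finite irreducible chains, reversible or not. If every classical $d$-dimensional ensemble has Holevo quantity at most $\epsilon$ at time $T$, then every quantum one has Holevo quantity at most $150\epsilon+2/d$ at time $23\,T\log d$. The factor $\log d$ is optimal up to a constant.

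## 1. Introduction

A Markov process gradually loses its correlation with any record of its state. How long this takes depends on the process and on the record. Let $\{\mathsf P_t\}_{t\ge0}$ be the semigroup of a finite chain with kernel $p_t$ and stationary measure $\mu$. Cheng, Hsieh and Tomamichel [1] attached a density matrix $\boldsymbol\rho(x)$ on $\mathbb C^d$ to each vertex and let the ensemble evolve by
$$\mathsf P_t\boldsymbol\rho(x)=\sum_y p_t(x,y)\,\boldsymbol\rho(y).$$
They measured its distance from equilibrium by the *Holevo quantity*
$$\chi(\boldsymbol\rho)=\operatorname{Tr}\big[\mathbb E_\mu[\boldsymbol\rho\log\boldsymbol\rho]-\mathbb E_\mu\boldsymbol\rho\,\log\mathbb E_\mu\boldsymbol\rho\big],$$
which is a matrix $\Phi$-entropy in the sense of Chen and Tropp [2]. They then bounded the *Holevo mixing time* $\inf\{t:\chi(\mathsf P_t\boldsymbol\rho)\le\epsilon\}$ by means of a matrix modified log-Sobolev inequality.

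Such bounds do not tell us whether non-commutativity has any real effect on mixing. To isolate that effect, fix the chain and the dimension. Let $Q_d(t)$ be the largest value of $\chi(\mathsf P_t\boldsymbol\rho)$ over all $d$-dimensional ensembles, and let $C_d(t)$ be the largest value over diagonal ones. *How much longer can $Q_d$ survive than $C_d$?* For a reversible chain and $d=2^k$, this compares the lifetime of the best $k$-qubit record of the state with that of the best $k$-bit record.

We obtain four results.

1. We lift a reversible base chain to a diffusion on a flag manifold (Theorem 8). Suitable quantum ensembles follow the relative entropy of a perturbation of the base chain exactly. Classical ensembles decay at a rate comparable to its spectral gap, provided that the blocks of the flag are large enough compared with their number of bits.

2. For large $d$ and $1\le m\le\sqrt d$, we construct a finite reversible chain with gap at least $1$ on which
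$$Q_d(t)\ge\log\frac dm-4t-7\log\log d,\qquad C_D(t)\le3\mathrm e^{-t/3}\log D\quad(2\le D\le\mathrm e^m)$$
(Theorem 9). Thus $k$ qubits can last for a time of order $k$ while any fixed polynomial number of bits lasts for a time $O(\log k)$.

3. When $m=d^{o(1)}$, this quantum curve is the highest that any reversible chain with gap at least $1$ can have, up to $o(\log d)$ and uniformly in time (Proposition 10 and Corollary 11).

4. Every finite irreducible chain satisfies $Q_d(23\,T\log d)\le150\,C_d(T)+2/d$ (Theorem 14). If the thresholds are fixed and the quantum one exceeds $150$ times the classical one, the worst ratio of the two mixing times is $\Theta(\log d)$ (Corollary 15).

### 1.1. Related Work

Entropy decay for matrix-valued functions has been developed since [1] through complete modified log-Sobolev inequalities [4]. Gao, Junge, LaRacuente and Li [5] bounded the complete constant from below by the spectral gap over the logarithm of an index, and used a birth–death process to show that the logarithm is needed. Gao and Guo [6] removed the assumption of detailed balance. For a classical chain, these estimates are uniform in $d$ and depend on the state space. Our upper bounds depend on $d$ and are uniform in the state space. A slow ensemble alone would not answer our question, since all classical ensembles on the same chain must also be shown to be fast.

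For a single pair of correlated variables, Hayashi and Yang [7] showed that a quantum information bottleneck can strictly outperform a classical one of the same size. Exponential gaps in *message length* are known in communication complexity [8, 9, 10]. Our construction may be viewed as a nested, continuous-time form of the vector-in-subspace problem [8, 10]. As in [9, 10], the classical bound uses hypercontractivity. Here the gap is in *time*, along one semigroup. We know of no earlier separation or general comparison of this kind.

Several of our tools come from elsewhere. Random rotations along the edges of a graph, and the interacting random walks that describe their moments, appear in models of heat conduction [11] and in the eigenvector moment flow [12]. Degree decompositions are combined with hypercontractivity on compact groups in [13]. The converse uses an information-increment argument in the spirit of [14], random Fourier features [15], and a resolvent decomposition of entropy as in [16, 6].

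Section 2 fixes notation, and Section 3 constructs the lifted semigroups. We prove the separation in Section 4 and the converse in Section 5. Section 6 discusses the scope of the results. Two auxiliary proofs are deferred to the appendices.

## 2. Preliminaries and Notation

### 2.1. Notation and Definitions

Logarithms are natural unless a base is shown. Bold letters denote matrices and matrix-valued functions, and matrices carry the Hilbert–Schmidt inner product. A *finite chain* is an irreducible Markov generator $\mathsf L$ on a finite set $\Omega$, with stationary measure $\mu$. Its semigroup $\mathsf P_t=\mathrm e^{t\mathsf L}$ acts entrywise on matrices. In the reversible case, the *spectral gap* is the smallest non-zero eigenvalue of $-\mathsf L$. A $d$-dimensional *ensemble* is a map from $\Omega$ to the density matrices on $\mathbb C^d$. It is *classical* if its values are diagonal.

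**Definition 1** (Matrix $\Phi$-Entropy [2]). For a positive semi-definite random matrix $\boldsymbol f$, a continuous function $\Phi$ and a random variable $Z$, put
$$H_\Phi(\boldsymbol f)\triangleq\operatorname{Tr}\big[\mathbb E\Phi(\boldsymbol f)-\Phi(\mathbb E\boldsymbol f)\big],\qquad H_\Phi(\boldsymbol f|Z)\triangleq\mathbb E\operatorname{Tr}\big[\Phi(\boldsymbol f)-\Phi(\mathbb E[\boldsymbol f|Z])\big].$$

Our conditional quantities are averaged over $Z$, so that
$$H_\Phi(\boldsymbol f)=H_\Phi(\boldsymbol f|Z)+H_\Phi(\mathbb E[\boldsymbol f|Z]).\tag{2.1}$$
The choice $\Phi(u)=u\log u$ gives $\chi$. For a random vector $v$ in a Hilbert space, we write $\operatorname{Var}(v)=\mathbb E\|v-\mathbb Ev\|^2$ and $\operatorname{Var}(v|Z)=\mathbb E\|v-\mathbb E[v|Z]\|^2$.

**Definition 2** (Worst-Case Holevo Mixing Times). Let $Q_d(t)$ be the supremum of $\chi(\mathsf P_t\boldsymbol\rho)$ over $d$-dimensional ensembles, and $C_d(t)$ the supremum over the classical ones. Set
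$$\tau_Q(d,\epsilon)\triangleq\inf\{t\ge0:Q_d(t)\le\epsilon\},\qquad\tau_C(d,\epsilon)\triangleq\inf\{t\ge0:C_d(t)\le\epsilon\}.$$
For a diffusion on a compact manifold we use the same definitions with measurable ensembles.

Both curves are non-increasing in $t$ and non-decreasing in $d$, and $C_d\le Q_d\le\log d$. Let $(X_t)$ be the stationary process. Then $\chi(\mathsf P_t\boldsymbol\rho)$ is the mutual information between $X_0$ and a register prepared in the state $\boldsymbol\rho(X_t)$. In particular, $C_d(t)=\sup I(U;X_0)$, where $U$ takes at most $d$ values and is generated from $X_t$ using independent randomness.

For a classical ensemble, put $p_u=\mathbb E\rho_{uu}$ and $f_u=\rho_{uu}/p_u$, omitting letters with $p_u=0$. Then $\mathbb Ef_u=1$ and $0\le f_u\le1/p_u$. Jensen's inequality gives
$$\chi(\mathsf P_t\boldsymbol\rho)=\sum_up_u\,\mathbb E\big[\mathsf P_tf_u\log\mathsf P_tf_u\big]\le\sum_up_u\log\|\mathsf P_tf_u\|_{L^2}^2.\tag{2.2}$$

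### 2.2. Matrix Algebra

**Proposition 3** (Trace Functions; see [18]).

(a) If $\Phi$ is convex, then $H_\Phi\ge0$. Hence $H_\Phi\le H_\Psi$ whenever $\Psi-\Phi$ is convex.

(b) Let $\psi\ge0$ be operator concave on $[0,\infty)$, for example $u^a$ with $0<a\le1$ or $u/(u+r)$ with $r>0$. Then $H_{\psi^2}(\boldsymbol f)\le\operatorname{Var}(\psi(\boldsymbol f))$.

(c) If $\boldsymbol A=\sum_ia_i|e_i\rangle\langle e_i|$ and $\boldsymbol B=\sum_jb_j|e'_j\rangle\langle e'_j|$ are spectral decompositions, then
$$\operatorname{Tr}\big[(\phi(\boldsymbol A)-\phi(\boldsymbol B))(\psi(\boldsymbol A)-\psi(\boldsymbol B))\big]=\sum_{i,j}|\langle e_i|e'_j\rangle|^2(\phi(a_i)-\phi(b_j))(\psi(a_i)-\psi(b_j)).$$

Item (a) is the convexity of trace functions, and (c) follows by expanding the product. For (b), operator Jensen gives $\boldsymbol 0\preceq\mathbb E\psi(\boldsymbol f)\preceq\psi(\mathbb E\boldsymbol f)$, and the trace of the square is monotone on positive matrices.

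## 3. Markov Semigroups on Flag Manifolds

Fix positive integers $n_0,\dots,n_N$ with $N\ge1$. Put $d=\sum_an_a$, $n=\min_an_a$ and $\pi_a=n_a/d$. The *base chain* is a generator $A$ on $\{0,\dots,N\}$ that is reversible for $\pi$. We assume that its gap is at least $1$ and that its total jump rates $-A(a,a)$ are at most $R$, where $R\ge1$.

Split the coordinates of $\mathbb C^d$ into blocks of sizes $n_a$, with projections $\boldsymbol E_a$. The *flag manifold* $\mathcal F$ consists of the tuples
$$(\boldsymbol\Pi_0,\dots,\boldsymbol\Pi_N),\qquad\boldsymbol\Pi_a=\boldsymbol U\boldsymbol E_a\boldsymbol U^\dagger,\quad\boldsymbol U\in\mathrm U(d),$$
and $\mu$ is the image of Haar measure. We regard functions on $\mathcal F$ as functions on $\mathrm U(d)$ that are right-invariant under the block-diagonal subgroup $\mathcal K$.

For Hermitian $\boldsymbol H$, let $\partial_{\boldsymbol H}f(\boldsymbol U)=\frac{\mathrm d}{\mathrm ds}f(\boldsymbol U\mathrm e^{\mathrm is\boldsymbol H})|_{s=0}$. For $a\ne b$, let $\mathfrak h_{ab}$ be the space of Hermitian matrices supported on the blocks $(a,b)$ and $(b,a)$. Put $\Delta_{ab}=\sum_{\boldsymbol H}\partial_{\boldsymbol H}^2$, summed over an orthonormal basis of $\mathfrak h_{ab}$. This operator is symmetric and non-positive. It commutes with $\mathcal K$, so it acts on functions on $\mathcal F$.

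**Definition 4** (Lifted Generator). The lift of $A$ is
$$\mathsf L_A\triangleq\sum_{a<b}\frac{A(a,b)}{2n_b}\,\Delta_{ab}.$$
We write $\mathsf L_0$ for the lift of the resampling generator $A_0\phi=\mathbb E_\pi\phi-\phi$.

The coefficients are symmetric in $a$ and $b$ by reversibility. For $A_0$ they all equal $1/(2d)$. Hence $\mathsf L_0=\Delta/(2d)$ on $\mathcal F$, where $\Delta$ is the Laplacian of $\mathrm U(d)$. As $\Delta$ is central, $\mathsf L_0$ commutes with $\mathsf L_A$.

Let $\mathcal T_\ell=L^2(\pi)^{\otimes\ell}\otimes\operatorname{End}((\mathbb C^d)^{\otimes\ell})$. For $\boldsymbol T\in\mathcal T_\ell$, define
$$g_{\boldsymbol T}=\sum_{a_1,\dots,a_\ell}\operatorname{Tr}\big[\boldsymbol T(a_1,\dots,a_\ell)\,\boldsymbol\Pi_{a_1}\otimes\dots\otimes\boldsymbol\Pi_{a_\ell}\big].$$
Since $\sum_a\boldsymbol\Pi_a=\boldsymbol I$, these functions form the space $\mathcal V_\ell$ of polynomials of degree at most $\ell$ in the entries of the projections. Put $\mathcal W_\ell=\mathcal V_\ell\ominus\mathcal V_{\ell-1}$, with $\mathcal W_0$ the constants. By the Stone–Weierstrass theorem, $L^2(\mu)=\bigoplus_\ell\mathcal W_\ell$.

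The next proposition says that $\mathsf L_A$ acts in degree $\ell$ like $\ell$ copies of the base chain with a weak pair interaction.

**Proposition 5** (Action on Polynomials). We have
$$\mathsf L_A\frac{\boldsymbol\Pi_a}{n_a}=\sum_bA(a,b)\frac{\boldsymbol\Pi_b}{n_b}.\tag{3.1}$$
Moreover, $\mathsf L_Ag_{\boldsymbol T}=g_{\mathcal L\boldsymbol T}$ with
$$\mathcal L=\sum_{i=1}^\ell A_i+\sum_{i<j}\mathsf B_{ij},\qquad\|\mathsf B_{ij}\|\le\frac{3R}n,$$
where $A_i$ denotes $A$ acting on the $i$-th label.

*Proof.* Let $\boldsymbol F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$. Summing over the standard orthonormal basis of $\mathfrak h_{ab}$ gives
$$\sum_{\boldsymbol H}\boldsymbol H\otimes\boldsymbol H=(\boldsymbol E_a\otimes\boldsymbol E_b+\boldsymbol E_b\otimes\boldsymbol E_a)\boldsymbol F,\tag{3.2}$$
as well as $\sum\boldsymbol H^2=n_b\boldsymbol E_a+n_a\boldsymbol E_b$ and $\sum\boldsymbol H\boldsymbol E_a\boldsymbol H=n_a\boldsymbol E_b$. Therefore
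$$\Delta_{ab}\boldsymbol\Pi_a=-\boldsymbol U\sum_{\boldsymbol H}[\boldsymbol H,[\boldsymbol H,\boldsymbol E_a]]\,\boldsymbol U^\dagger=2n_a\boldsymbol\Pi_b-2n_b\boldsymbol\Pi_a,$$
while $\Delta_{ab}\boldsymbol\Pi_c=\boldsymbol 0$ for $c\notin\{a,b\}$. This proves (3.1). Writing $\boldsymbol\Pi_\phi=\sum_a\phi(a)\boldsymbol\Pi_a$ and using reversibility, we get $\mathsf L_A\boldsymbol\Pi_\phi=\boldsymbol\Pi_{A\phi}$.

For $\boldsymbol H\in\mathfrak h_{ab}$ we have $\partial_{\boldsymbol H}\boldsymbol\Pi_\phi=(\phi(a)-\phi(b))\,\boldsymbol U\,\mathrm i[\boldsymbol H,\boldsymbol E_a]\,\boldsymbol U^\dagger$. The map $\boldsymbol H\mapsto\mathrm i[\boldsymbol H,\boldsymbol E_a]$ is an orthogonal transformation of $\mathfrak h_{ab}$. By (3.2), the cross term in the product rule for $\mathsf L_A(\boldsymbol\Pi_\phi\otimes\boldsymbol\Pi_{\phi'})$ is therefore
$$\sum_{a\ne b}\frac{A(a,b)}{n_b}(\phi(a)-\phi(b))(\phi'(a)-\phi'(b))\,(\boldsymbol\Pi_a\otimes\boldsymbol\Pi_b)\boldsymbol F.$$
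A product of $\ell$ factors has one such term for each pair $i<j$. Thus $\mathsf B_{ij}$ multiplies $\boldsymbol T$ on the left by the swap of factors $i$ and $j$, and acts on the labels $i,j$ by
$$(B\Psi)(a,b)=\frac{A(a,b)}{n_b}\big(\Psi(a,a)+\Psi(b,b)-\Psi(a,b)-\Psi(b,a)\big).$$
The swap is an isometry. Since $n_aA(a,b)/n_b=A(b,a)$,
$$\begin{aligned}\sum_{a,b}n_an_b|B\Psi(a,b)|^2&\le8\sum_{a\ne b}A(a,b)A(b,a)\big(|\Psi(a,a)|^2+|\Psi(a,b)|^2\big)\\&\le8R^2\sum_{a,b}|\Psi(a,b)|^2\le\frac{8R^2}{n^2}\sum_{a,b}n_an_b|\Psi(a,b)|^2.\end{aligned}$$
This gives the norm bound. ∎

Both $\mathsf L_A$ and $\mathsf L_0$ are symmetric and preserve every $\mathcal V_\ell$. They therefore preserve every $\mathcal W_\ell$.

**Proposition 6** (Spectrum in Each Degree). On $\mathcal W_\ell$,
$$-\mathsf L_A\ge\ell-\frac{3R\,\ell(\ell-1)}{2n},\qquad\frac\ell2\le-\mathsf L_0\le\ell+\frac{\ell^2}d.$$

*Proof.* Let $\mathcal T_\ell^0$ consist of the tensors with $\pi$-mean zero in every label, and let $\mathsf Q$ be the orthogonal projection onto it. Let $\mathsf G\boldsymbol T$ be the component of $g_{\boldsymbol T}$ in $\mathcal W_\ell$. If $\boldsymbol T$ does not depend on one of its labels, then $g_{\boldsymbol T}\in\mathcal V_{\ell-1}$. Hence $\mathsf G=\mathsf G\mathsf Q$. So $\mathsf G$ maps $\mathcal T_\ell^0$ onto $\mathcal W_\ell$, and $\mathsf L_A\mathsf G=\mathsf G\,\mathsf Q\mathcal L$ there.

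Thus $\mathsf L_A|_{\mathcal W_\ell}$ is a quotient of the finite-dimensional operator $\mathsf Q\mathcal L|_{\mathcal T_\ell^0}$. Each of its eigenvalues is an eigenvalue of the latter, and so equals $\langle\boldsymbol T,\mathcal L\boldsymbol T\rangle$ for some unit vector $\boldsymbol T\in\mathcal T_\ell^0$. On that space $A_i\le-1$. The first bound now follows from Proposition 5.

For the second bound we use standard representation theory [19]. By Schur–Weyl duality in each block, the $\mathcal K$-invariant elements of $\operatorname{End}((\mathbb C^d)^{\otimes\ell})$ are spanned by products of $\boldsymbol E_{a_1}\otimes\dots\otimes\boldsymbol E_{a_\ell}$ with permutations. By the Peter–Weyl theorem, $\mathcal V_\ell$ is then the sum of the isotypic components of $L^2(\mu)$ whose types occur in $\operatorname{End}((\mathbb C^d)^{\otimes\ell})$. These are the highest weights $w_1\ge\dots\ge w_d$ with $\sum w_i=0$ and $\sum|w_i|\le2\ell$. So $\mathcal W_\ell$ corresponds to $\sum|w_i|=2\ell$.

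The eigenvalue of $-\Delta$ at $w$ is $\sum_iw_i^2+\sum_{i<j}|w_i-w_j|$. The first sum is at most $2\ell^2$. The second is at most $2d\ell$, and at least $\frac12\sum_i|\sum_j(w_i-w_j)|=d\ell$. Dividing by $2d$ finishes the proof. ∎

**Proposition 7** (Hypercontractivity [3, Chapter 5]). If a compact connected Riemannian manifold has Ricci curvature at least $\kappa>0$, then $\|\mathrm e^{s\Delta}f\|_{L^2}\le\|f\|_{L^p}$ for $p=1+\mathrm e^{-2\kappa s}$, with respect to normalized volume.

The group $\mathrm{SU}(d)$ has Ricci curvature $d/2$ in the Hilbert–Schmidt metric. Functions on $\mathcal F$ are invariant under the center of $\mathrm U(d)$, so
$$\|\mathrm e^{s\mathsf L_0}f\|_{L^2}\le\|f\|_{L^p},\qquad p=1+\mathrm e^{-s/2}.\tag{3.3}$$

**Theorem 8** (Quantum and Classical Ensembles on the Lift). Let $\gamma>0$ and assume that $M\triangleq\gamma n/(24R)\ge2$. Let $\mathsf P_t$ be the reversible diffusion semigroup on $\mathcal F$ generated by $\mathsf L_A+\gamma\mathsf L_0$.

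(a) The operators $\mathsf P_t$, $t>0$, are compact on $L^2(\mu)$, and the spectral gap exceeds $1$.

(b) Let $q$ be a probability vector and $q_t=q\,\mathrm e^{t(A+\gamma A_0)}$. The ensemble $\boldsymbol\rho=\sum_aq(a)\boldsymbol\Pi_a/n_a$ satisfies
$$\chi(\mathsf P_t\boldsymbol\rho)=\sum_aq_t(a)\log\frac{q_t(a)}{\pi_a}.$$

(c) For all $D\ge2$ and $t\ge0$,
$$C_D(t)\le2\mathrm e^{-2t/5}\log D+D\,\mathrm e^{-2Mt}.$$

*Proof.* Put $\ell_0=n/(12R)$. Proposition 6 gives
$$-\mathsf L_A\ge\tfrac78\ell\ge\tfrac45\cdot\tfrac{13}{12}\ell\ge-\tfrac45\mathsf L_0\quad\text{on }\mathcal W_\ell\text{ for }\ell\le\ell_0,\tag{3.4}$$
$$-\gamma\mathsf L_0\ge\gamma\ell/2\ge M\quad\text{on }\mathcal W_\ell\text{ for }\ell>\ell_0.\tag{3.5}$$

(a) The spaces $\mathcal W_\ell$ are finite-dimensional, so (3.5) gives compactness. The negative of the generator is at least $1+\gamma/2$ on $\mathcal W_1$, and at least $7/4$ in all higher degrees.

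(b) Applying (3.1) to $A$ and to $A_0$ gives $\mathsf P_t\boldsymbol\rho=\sum_aq_t(a)\boldsymbol\Pi_a/n_a$. This matrix has eigenvalue $q_t(a)/n_a$ with multiplicity $n_a$, and its average is $\boldsymbol I/d$. The formula follows.

(c) Expand $f$ in a common eigenbasis of $\mathsf L_A$ and $\mathsf L_0$. By (3.4) and (3.5),
$$\|\mathsf P_tf\|_{L^2}^2\le\|\mathrm e^{4t\mathsf L_0/5}f\|_{L^2}^2+\mathrm e^{-2Mt}\|f\|_{L^2}^2.$$
The functions $f_u$ in (2.2) satisfy $\|f_u\|_{L^p}\le p_u^{-(p-1)}$ and $\|f_u\|_{L^2}^2\le1/p_u$. Use (3.3), together with $\log(x+y)\le\log x+y$ for $x\ge1$ and $y\ge0$. This yields
$$\log\|\mathsf P_tf_u\|_{L^2}^2\le2\mathrm e^{-2t/5}\log\frac1{p_u}+\frac{\mathrm e^{-2Mt}}{p_u}.$$
Multiply by $p_u$ and sum over $u$. ∎

## 4. Main Results: Exponential Separation of Holevo Mixing Times

Theorem 8 reduces our task to finding a base chain whose entropy falls slowly in spite of its spectral gap. A weakly biased walk on a path does so at the extremal speed.

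**Theorem 9** (Exponential Separation). There is a constant $d_0$ such that, for every $d\ge d_0$ and $1\le m\le\sqrt d$, some finite reversible chain with spectral gap at least $1$ satisfies, for all $t\ge0$,
$$Q_d(t)\ge\log\frac dm-4t-7\log\log d,\tag{4.1}$$
$$C_D(t)\le3\,\mathrm e^{-t/3}\log D\qquad\text{for all }2\le D\le\mathrm e^m.\tag{4.2}$$

*Proof.* All implied constants are absolute. Put
$$\Lambda=\log d,\quad\beta=1+\Lambda^{-1},\quad\gamma=\Lambda^{-2},\quad n=\lceil500\,m\Lambda^4\rceil,\quad n_a=\lceil n\beta^a\rceil.$$
Let $N$ be maximal with $d'\triangleq\sum_{a=0}^Nn_a\le d$. For large $d$ we have $1\le N\le2\Lambda^2$. Also $d'>d/3$, because $n_{N+1}\le2n_N$. We apply Section 3 in dimension $d'$ to the base chain on $\{0,\dots,N\}$ with rates
$$A(a,a-1)=c,\qquad A(a,a+1)=c\,\frac{n_{a+1}}{n_a},\qquad c\triangleq\frac{1+1/n}{(\sqrt\beta-1)^2}.$$
It is reversible for $\pi_a=n_a/d'$. Since $n_{a+1}/n_a\le\beta+1/n$ and $c=4\Lambda^2+O(\Lambda)$, we may take $R=9\Lambda^2$. Then $M\ge2m$.

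*The gap of the base chain.* Given a real function $\phi$, subtract a constant so that $\phi(N)=0$, and put $y_a=\beta^{a/2}\phi(a)$. The triangle inequality gives
$$\sum_{a=1}^N\beta^a(\phi(a)-\phi(a-1))^2=\sum_{a=1}^N\big(y_a-\sqrt\beta\,y_{a-1}\big)^2\ge(\sqrt\beta-1)^2\sum_{a=0}^Ny_a^2.$$
As $n\beta^a\le n_a\le(1+1/n)n\beta^a$, the Dirichlet form $c\sum_{a\ge1}\pi_a(\phi(a)-\phi(a-1))^2$ is at least $\mathbb E_\pi\phi^2\ge\operatorname{Var}(\phi)$. So the gap of $A$ is at least $1$.

*The quantum ensemble.* Let $\phi(a)=a\log\beta+\beta^{-a}$. Then $0\le\phi(a+1)-\phi(a)\le\log\beta$ for $a\ge0$, and $\phi(-1)\ge\phi(0)$. Adding the missing jumps at the two ends of the path can therefore only increase $A\phi$. For every $a\in\{0,\dots,N\}$,
$$\begin{aligned}A\phi(a)&\le c\beta\big(\phi(a+1)-\phi(a)\big)+c\big(\phi(a-1)-\phi(a)\big)+\frac cn\log\beta\\&=c\Big(\beta-1+\frac1n\Big)\log\beta=4+O(\Lambda^{-1}).\end{aligned}$$
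Let $a_t$ be the chain with generator $A$ started at $0$. Since $\log n_a\le\log(2n)+\phi(a)$, we obtain
$$\mathbb E\log n_{a_t}\le\log n+4t+O(1)\qquad(t\le\Lambda).$$

Take $q$ to be the point mass at $0$ in Theorem 8(b). Then $q_t$ is the mixture of the law of $a_t$, with weight $\mathrm e^{-\gamma t}$, and of $\pi$. Its Shannon entropy is at most $\log(N+1)$. For $t\le\Lambda$ we have $\mathrm e^{-\gamma t}\ge1-\Lambda^{-1}$, and hence
$$Q_d(t)\ge\mathrm e^{-\gamma t}\,\mathbb E\log\frac{d'}{n_{a_t}}-\log(N+1)\ge\log\frac dm-4t-6\log\Lambda-O(1).\tag{4.3}$$

*Classical ensembles.* For $t\ge1$ and $2\le D\le\mathrm e^m$, Theorem 8(c) gives
$$C_D(t)\le2\mathrm e^{-2t/5}\log D+\mathrm e^{-3t}\le\tfrac52\,\mathrm e^{-t/3}\log D.\tag{4.4}$$

*A finite chain.* By Proposition 16 in Appendix A, there is a finite reversible chain with gap at least $1$ whose curves are arbitrarily close to those in (4.3) and (4.4) for $1\le t\le\max\{m,\Lambda\}$. For large $d$, this gives (4.1) on $[1,\Lambda]$. The spare term $\log\Lambda$ and monotonicity extend it to $t\le1$, and its right side is negative for $t>\Lambda$.

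Likewise, (4.2) holds on $[1,m]$. For $t\le1$ it follows from $C_D\le\log D$. For $t\ge m$, the gap and (2.2) give $C_D(t)\le D\mathrm e^{-2t}\le\mathrm e^{-t}$, which suffices. ∎

The slope $4$ in (4.1) cannot be lowered.

**Proposition 10** (The Slowest Curve Allowed by a Spectral Gap). Uniformly over finite reversible chains with gap at least $1$ and over $t\ge0$, as $d\to\infty$,
$$Q_d(t)\le(\log d-4t)_++O\big(\sqrt{\log d}\,\log\log d\big).$$
For each fixed $\epsilon>0$, these chains also satisfy $\tau_Q(d,\epsilon)\le(\frac14+o(1))\log d$.

Appendix B contains the proof. Combining the last two results gives the following.

**Corollary 11** (Separation of Mixing Times). Let $\log d\le m\le d^{o(1)}$ and fix $\epsilon>0$. The chains of Theorem 9 satisfy $Q_d(t)=(\log d-4t)_++o(\log d)$ uniformly in $t$. Moreover,
$$\tau_Q(d,\epsilon)=\big(\tfrac14+o(1)\big)\log d,\qquad\tau_C(D,\epsilon)\le3\log\log D+O(1)$$
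for all $2\le D\le\mathrm e^m$, and in particular for $D=d$.

*Remark 4.1.* One may also ask how many bits are needed to match $\log_2d$ qubits. Take $m=d^{1/15}$ in Theorem 9. At a fixed threshold, the quantum mixing time is at least $(\frac7{30}-o(1))\log d$. Classical ensembles with at most $\mathrm e^m$ letters mix by time $(\frac15+o(1))\log d$. So $d^{1/15}$ bits are not enough.

On the other hand, $O(d\log d)$ bits suffice on every chain, up to an error $o(1)$. Write each $\boldsymbol\rho(x)$ as a mixture of pure states and round these to a $d^{-2}$-net of the unit sphere with at most $D=(3d^2)^{2d}$ points. The rounded state can be prepared from the name of a net point. Data processing and Fannes' inequality give $C_D(t)\ge Q_d(t)-o(1)$ for all $t$. ◇

## 5. Comparison of Mixing Times on an Arbitrary Chain

We now bound $Q_d$ in terms of $C_d$ alone, without assuming reversibility. Proposition 10 cannot be used for this, because a slow region of small measure can destroy the gap while barely affecting $C_d$. We will show that a small value of $C_d$ implies a Poincaré inequality with a small defect, after conditioning on a classical variable. This inequality is then applied to the Holevo quantity one eigenvalue scale at a time.

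### 5.1. A Conditional Poincaré Inequality

Fix a finite chain, $d\ge2$ and $T>0$. Put $X=X_T$, $Y=X_0$, $\epsilon=C_d(T)$ and $k=\lfloor\log_2d\rfloor$. Functions on $\Omega$ are evaluated at $X$, so that $\mathbb E[f|Y]=\mathsf P_Tf(Y)$.

**Proposition 12** (Conditional Poincaré Inequality). There is a finite-valued variable $U$, generated from $X$ using independent randomness, such that $I(U;X)\le2\epsilon$ and
$$\operatorname{Var}(v|U)\le\frac{16}3\operatorname{Var}(v|Y)+\frac{32\epsilon}k\tag{5.1}$$
for every map $v$ from $\Omega$ to a real Hilbert space with $\|v(x)-v(x')\|^2\le2$ for all $x,x'$.

*Proof.* For $h:\Omega\to[-\frac12,\frac12]$, let $S_h$ be a freshly sampled sign with conditional mean $h(X)$. The negative entropy of a sign with mean $s$ has second derivative $1/(1-s^2)$, which lies in $[1,\frac43]$ for $|s|\le\frac12$. So for any $Z$ that is conditionally independent of $S_h$ given $X$,
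$$\tfrac12\operatorname{Var}(h|Z)\le I(S_h;X|Z)\le\tfrac23\operatorname{Var}(h|Z).$$
For $U$ generated from $X$, define
$$J(U)\triangleq I(U;X)-2I(U;X|Y)=2I(U;Y)-I(U;X).$$
If $U$ takes at most $d$ values, then $J(U)\le I(U;Y)\le\epsilon$. The chain rule and $\operatorname{Var}(h|U,Y)\le\operatorname{Var}(h|Y)$ give
$$J(U,S_h)-J(U)\ge\tfrac12\operatorname{Var}(h|U)-\tfrac43\operatorname{Var}(h|Y).\tag{5.2}$$

Start with a constant $U$. As long as some $h$ makes the right side of (5.2) larger than $\epsilon/k$, append $S_h$ to $U$. After $k$ steps we would have $J(U)>\epsilon$ with at most $2^k\le d$ values, so the procedure stops earlier. The final $U$ has $J(U)\ge0$, and therefore $I(U;X)\le2I(U;Y)\le2\epsilon$. For every $h$ as above it also satisfies
$$\operatorname{Var}(h|U)\le\tfrac83\operatorname{Var}(h|Y)+2\epsilon/k.\tag{5.3}$$

Given $v$, let $G$ be a standard Gaussian vector in the span of its values, and let $\theta$ be an independent uniform angle. Put $h=\frac12\cos(\langle G,v\rangle+\theta)$. With $\delta=\|v(x)-v(x')\|^2\le2$,
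$$\mathbb E_{G,\theta}(h(x)-h(x'))^2=\tfrac14\big(1-\mathrm e^{-\delta/2}\big)\in\big[\tfrac\delta{16},\tfrac\delta8\big].$$
A conditional variance is half the mean squared distance between two conditionally independent copies. Averaging (5.3) over $G$ and $\theta$ therefore gives (5.1). ∎

### 5.2. The Holevo Quantity Scale by Scale

For $s\in\mathbb R$ and $r=\mathrm e^s$, define
$$\Phi_s(u)=\frac{u^2}{u+r},\qquad\psi_s(u)=\frac{\sqrt r\,u}{u+r},\qquad H_s\triangleq H_{\Phi_s}.$$

**Proposition 13** (Decomposition into Scales). Every density matrix $\boldsymbol\rho$ satisfies $\int_{\mathbb R}\operatorname{Tr}\psi_s(\boldsymbol\rho)^2\,\mathrm ds=1$. Every finite-valued random density matrix $\boldsymbol\rho$ on $\mathbb C^d$ satisfies
$$\chi(\boldsymbol\rho)=\int_{\mathbb R}H_s(\boldsymbol\rho)\,\mathrm ds,\qquad0\le H_s(\boldsymbol\rho)\le\min\{d\,\mathrm e^s,\mathrm e^{-s}\},\tag{5.4}$$
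$$-\partial_sH_s(\boldsymbol\rho)\le\operatorname{Var}(\psi_s(\boldsymbol\rho))\le H_s(\boldsymbol\rho).\tag{5.5}$$

*Proof.* The first claim follows from $\int_0^\infty u^2(u+r)^{-2}\,\mathrm dr=u$. Put $\boldsymbol\sigma=\mathbb E\boldsymbol\rho$. Since $\Phi_s(u)=u-ru/(u+r)$,
$$H_s(\boldsymbol\rho)=r\operatorname{Tr}\big[\boldsymbol\sigma(\boldsymbol\sigma+r)^{-1}-\mathbb E\,\boldsymbol\rho(\boldsymbol\rho+r)^{-1}\big]\le rd.$$
Also $0\le H_s(\boldsymbol\rho)\le\mathbb E\operatorname{Tr}\Phi_s(\boldsymbol\rho)\le1/r$. As $K\to\infty$,
$$\int_0^K\frac{u}{u+r}\,\mathrm dr=u\log K-u\log u+o(1).$$
The terms linear in $u$ cancel, which proves (5.4).

We have $-\partial_s\Phi_s=\psi_s^2$, so the left inequality in (5.5) is Proposition 3(b). For the right one, put $\boldsymbol Z=(\boldsymbol\rho+r)^{-1}-(\boldsymbol\sigma+r)^{-1}$. Expanding the product shows that $\mathbb E[\boldsymbol Z(\boldsymbol\rho+r)\boldsymbol Z]=\mathbb E\boldsymbol Z$. Since $\Phi_s(u)=u-r+r^2/(u+r)$,
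$$H_s(\boldsymbol\rho)=r^2\operatorname{Tr}\mathbb E\boldsymbol Z\ge r^3\,\mathbb E\|\boldsymbol Z\|^2=\mathbb E\|\psi_s(\boldsymbol\rho)-\psi_s(\boldsymbol\sigma)\|^2\ge\operatorname{Var}(\psi_s(\boldsymbol\rho)).\qquad∎$$

Applying (5.5) under conditional laws and averaging gives its conditional version. Together with (5.1), it forces information to drift toward smaller eigenvalues at a constant speed in $s$. By (5.4), only an interval of length $O(\log d)$ matters. The next proof makes this precise with a moving weight.

**Theorem 14** (Comparison of Quantum and Classical Ensembles). For every finite chain, $d\ge2$ and $T>0$,
$$Q_d(23\,T\log d)\le150\,C_d(T)+\frac2d.$$

*Proof.* Keep the notation of Section 5.1, and let $U$ be given by Proposition 12. Put
$$b=\log d,\qquad j_*=\lceil64b/3\rceil\le23b,\qquad\nu=4b/j_*\le3/16.$$
Let $\omega(s)$ equal $0$ for $s\le b$, equal $1$ for $s\ge2b$, and be linear in between. For a $d$-dimensional ensemble $\boldsymbol\rho$, define
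$$\omega_j(s)=\omega(s+j\nu),\qquad\boldsymbol\rho_j=\mathsf P_{jT}\boldsymbol\rho,\qquad F_j=\int\omega_j(s)H_s(\boldsymbol\rho_j)\,\mathrm ds.$$
We have $\omega_{j_*}(s)=1$ for $s\ge-2b$. So (5.4) gives
$$F_0\le\frac1d,\qquad\chi(\boldsymbol\rho_{j_*})\le F_{j_*}+\frac1d.\tag{5.6}$$

Apply the chain rule (2.1) once with $Y$ and once with $U$. This gives
$$\begin{aligned}F_{j+1}-F_j={}&\int(\omega_{j+1}-\omega_j)\,H_s(\mathbb E[\boldsymbol\rho_j|U])\,\mathrm ds+\int(\omega_{j+1}-\omega_j)\,H_s(\boldsymbol\rho_j|U)\,\mathrm ds\\&-\int\omega_{j+1}\,H_s(\boldsymbol\rho_j|Y)\,\mathrm ds.\end{aligned}\tag{5.7}$$
We have $0\le\omega_{j+1}-\omega_j\le\nu/b$. Data processing gives $\chi(\mathbb E[\boldsymbol\rho_j|U])\le I(U;X)\le2\epsilon$. Hence the first integral is at most $2\epsilon\nu/b$.

For the other two, consider the map into $L^2(\mathbb R;\text{Hermitian matrices})$ given by
$$v(x)=\big(\omega_{j+1}(s)^{1/2}\,\psi_s(\boldsymbol\rho_j(x))\big)_{s\in\mathbb R}.$$
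Its values have norm at most $1$ by Proposition 13, and their inner products are non-negative. So (5.1) applies to $v$. By (5.5), the third integral in (5.7) is at least $\operatorname{Var}(v|Y)$.

In the second integral, $\omega_{j+1}-\omega_j$ is the derivative of $V(s)=\int_0^\nu\omega_j(s+u)\,\mathrm du$, and $0\le V\le\nu\omega_{j+1}$. The function $V$ vanishes near $-\infty$, and $H_s(\boldsymbol\rho_j|U)\to0$ as $s\to\infty$. Integration by parts and (5.5) show that this integral equals
$$\int V(s)\big(-\partial_sH_s(\boldsymbol\rho_j|U)\big)\,\mathrm ds\le\nu\operatorname{Var}(v|U).$$

By (5.1) and $\nu\le3/16$, we conclude that
$$F_{j+1}-F_j\le\frac{2\epsilon\nu}b+\nu\operatorname{Var}(v|U)-\operatorname{Var}(v|Y)\le\nu\Big(\frac{2\epsilon}b+\frac{32\epsilon}k\Big).$$
Since $d\le2^{k+1}-1\le3^k$, summing over $j<j_*$ gives
$$F_{j_*}-F_0\le(8+128\log3)\,\epsilon\le150\epsilon.$$
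The theorem follows from (5.6) and monotonicity in time. ∎

**Corollary 15** (The Worst Ratio of Mixing Times). Fix $\epsilon>0$ and $\epsilon'>150\epsilon$. Let $K_d$ be the least constant such that $\tau_Q(d,\epsilon')\le K_d\,\tau_C(d,\epsilon)$ on every finite chain. For all large $d$,
$$\frac{\log d}{24\log(24\epsilon'/\epsilon)}\le K_d\le23\log d.$$
The same bounds hold if only reversible chains are allowed.

*Proof.* The upper bound follows from Theorem 14 once $2/d\le\epsilon'-150\epsilon$.

For the lower bound, take the chain of Theorem 9 with $m=\log d$. Add an isolated vertex of mass $1-w$, and give the old vertices the measure $w\mu$, where $w=4\epsilon'/\log d$. Conditioning on the component shows that the new curves satisfy
$$C'_d(t)\le h_{\mathrm b}(w)+wC_d(t)\le h_{\mathrm b}(w)+12\epsilon'\mathrm e^{-t/3},\qquad Q'_d(t)\ge wQ_d(t),$$
where $h_{\mathrm b}$ is the binary entropy. For large $d$ we have $h_{\mathrm b}(w)\le\epsilon/2$ and $Q_d(\frac18\log d)\ge\frac13\log d$. Hence
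$$C'_d\big(3\log(24\epsilon'/\epsilon)\big)\le\epsilon,\qquad Q'_d\big(\tfrac18\log d\big)>\epsilon'.$$

To make the chain irreducible, add resampling from the new stationary measure at a small rate. This preserves reversibility and mixes each evolved ensemble with its average. By convexity of $\chi$, the first inequality persists. By continuity, the second persists when the rate is small enough. ∎

*Remark 5.1.* A comparison valid for all $d$ and $\epsilon$ cannot use equal thresholds. On three equiprobable vertices, $C_2(0)=h_{\mathrm b}(1/3)$, while three symmetric pure qubit states give $Q_2(0)=\log2$. For a threshold between these values, $\tau_C=0<\tau_Q$. ◇

## 6. Discussions

Non-commutativity can change the order of the Holevo mixing time. On the chains constructed here, the slowest quantum ensemble loses information at an almost constant speed until nearly none is left. The classical curve in the same dimension loses a constant fraction in every bounded period of time, in the sense of (4.2). Theorem 14 limits the advantage on every finite chain: after a constant-factor change of threshold, $k$ qubits outlast $k$ bits by at most a factor of order $k$.

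The finite chains come from an approximation argument, and we give no upper bound on their size. They are necessarily large, since a classical ensemble with $|\Omega|$ letters can store the vertex itself. Also, (4.2) concerns alphabets of at most $\mathrm e^m$ letters and is not a scalar modified log-Sobolev inequality. Our results therefore do not decide whether the scalar and complete modified log-Sobolev constants of a classical chain can differ.

We have not optimized the rate $1/3$ or the constants $23$ and $150$. Remark 4.1 places the number of bits needed to match a $d$-dimensional ensemble between $d^{1/15}$ and $O(d\log d)$. We do not determine the correct exponent.

## Appendix A. Approximation by Finite Chains

**Proposition 16** (Finite Approximation). Let $\mathsf P_t$ be the semigroup of Theorem 8, and fix $D_*$, $t_*\ge1$ and $\zeta>0$. There is a finite reversible chain with gap at least $1$ whose curves $Q_D$ and $C_D$ differ from those of $\mathsf P_t$ by at most $\zeta$, for all $D\le D_*$ and $t\in[1,t_*]$.

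*Proof.* For $h>0$, put $\mathsf L_h=(\mathsf P_h-1)/h$. An eigenvalue $-\theta$ of the generator becomes $-(1-\mathrm e^{-h\theta})/h$. The function $(1-\mathrm e^{-h\theta})/h$ increases with $\theta$ and converges to $\theta$ locally uniformly as $h\to0$. Hence $\|\mathrm e^{t\mathsf L_h}-\mathsf P_t\|\to0$ uniformly on $[1,t_*]$, in operator norm on $L^2(\mu)$. The gap of $\mathsf L_h$ is at least $1$ for small $h$.

Let $\mathsf E$ be the conditional expectation onto a finite partition of $\mathcal F$ into cells of positive measure. Then $\mathsf E\mathsf P_h\mathsf E$ is a reversible stochastic matrix on the cells. The generator $\mathsf L'=\mathsf E\mathsf L_h\mathsf E$ on the cells has gap at least $1$, because its Dirichlet form is a restriction of that of $\mathsf L_h$. In particular, it is irreducible. We have
$$\mathrm e^{t\mathsf L'}\mathsf E=\mathrm e^{t(\mathsf E\mathsf P_h\mathsf E-1)/h}-\mathrm e^{-t/h}(1-\mathsf E),$$
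so Duhamel's formula gives
$$\|\mathrm e^{t\mathsf L'}\mathsf E-\mathrm e^{t\mathsf L_h}\|\le\mathrm e^{-t/h}+\frac th\|\mathsf E\mathsf P_h\mathsf E-\mathsf P_h\|.$$
As the mesh tends to zero, $\mathsf E\to1$ strongly. Since $\mathsf P_h$ is compact, the last norm tends to zero. Choosing first $h$ and then the partition makes $\|\mathrm e^{t\mathsf L'}\mathsf E-\mathsf P_t\|$ arbitrarily small on $[1,t_*]$.

If $\boldsymbol\rho$ is an ensemble on $\mathcal F$, then $\mathsf E\boldsymbol\rho$ is an ensemble on the cells, and every ensemble on the cells arises in this way. The same holds for classical ensembles. Since $\|\boldsymbol\rho(x)\|\le1$, the ensembles $\mathsf P_t\boldsymbol\rho$ and $\mathrm e^{t\mathsf L'}\mathsf E\boldsymbol\rho$ are close in mean square, uniformly in $\boldsymbol\rho$. They also have the same average. The von Neumann entropy is bounded and uniformly continuous in dimensions up to $D_*$, so their Holevo quantities are uniformly close. ∎

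## Appendix B. Proof of Proposition 10

We adapt the standard argument for scalar power entropies; see, e.g., [17]. Let $1<p\le2$ and $\boldsymbol f=\mathsf P_t\boldsymbol\rho$, and write
$$\mathcal E(\boldsymbol f,\boldsymbol g)=\frac12\sum_{x\ne y}\mu(x)\mathsf L(x,y)\operatorname{Tr}\big[(\boldsymbol f(x)-\boldsymbol f(y))(\boldsymbol g(x)-\boldsymbol g(y))\big].$$
The Stroock–Varopoulos inequality states that
$$(u-v)(u^{p-1}-v^{p-1})\ge\frac{4(p-1)}{p^2}(u^{p/2}-v^{p/2})^2\qquad(u,v\ge0).$$
It extends to matrices by Proposition 3(c). Using reversibility, the spectral gap entry by entry, and Proposition 3(b), we find
$$-\frac{\mathrm d}{\mathrm dt}H_{u^p}(\boldsymbol f)=p\,\mathcal E(\boldsymbol f,\boldsymbol f^{p-1})\ge\frac{4(p-1)}p\operatorname{Var}(\boldsymbol f^{p/2})\ge\frac{4(p-1)}pH_{u^p}(\boldsymbol f).$$
As $H_{u^p}(\boldsymbol\rho)\le1$, it follows that $H_{u^p}(\boldsymbol f)\le\mathrm e^{-4t(p-1)/p}$.

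For $\delta>0$, let $\kappa(u)=u\log(u/\delta)-u$ on $[0,\delta]$ and $\kappa(u)=-\delta$ on $[\delta,\infty)$. This function is convex and non-positive. Comparing second derivatives shows that
$$\frac{\delta^{1-p}u^p}{p(p-1)}+\kappa(u)-u\log u$$
is convex. Jensen's inequality on the eigenvalues of $\mathbb E\boldsymbol\rho$ gives
$$H_\kappa(\boldsymbol f)\le-\operatorname{Tr}\kappa(\mathbb E\boldsymbol\rho)\le-d\,\kappa(1/d)=g(d\delta),$$
where $g(z)=z$ for $z\le1$ and $g(z)=1+\log z$ for $z\ge1$. By Proposition 3(a),
$$Q_d(t)\le\frac{\delta^{1-p}}{p-1}\,\mathrm e^{-4t(p-1)/p}+g(d\delta).$$

For $d\ge3$, put $a=(\log d)^{-1/2}$ and $p=1+a$, and choose $\delta$ by $\log\delta=-4t/p+(2/a)\log(1/a)$. Then
$$Q_d(t)\le a+g\Big(\exp\Big[\log d-\frac{4t}{1+a}+\sqrt{\log d}\,\log\log d\Big]\Big).$$
The first claim follows from $g(\mathrm e^z)\le1+z_+$ and $\log d-\frac{4t}{1+a}\le(\log d-4t)_++a\log d$. For any fixed $\eta>0$, the right side tends to zero at $4t=(1+\eta)\log d$. This proves the second claim. ∎
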